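\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\TN}{\mathrm{TN}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\sift}{\mathtt{sift}}
\newcommand{\harvest}{\mathtt{harvest}}
\newcommand{\amplify}{\mathtt{amplify}}
\newcommand{\curate}{\mathtt{curate}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Cov}{Cov}

\title{Escaping Collapse Without Ground Truth:\\The Exact Strength of Weak Verification}
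\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The data used to improve a large language model (LLM) is often written by one unreliable source and checked by another. We determine how far such training can go when no response is ever certified as correct. A labeler answers a $\beta$ fraction of each batch correctly, a verifier meets some performance guarantee on each batch, and both are otherwise adversarial. For every monotone guarantee, the best attainable accuracy is exactly the first level, at or above $\beta$, at which a verifier could meet the guarantee without reading its input. Thus a guarantee of 99\% precision and recall leads to a plateau, while any fixed gap $\gamma>0$ between the true and false positive rates leads to an arbitrarily accurate model. In the latter case, error $\eps$ takes
$\Theta\big(\gamma^{-3}\log\frac1\eps\,(\frac1\beta+\log\frac1\eps)\big)$
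verifier calls, with a lower bound that applies to all algorithms. The positive results extend to unseen prompts. With unique final answers and a realizable model class, the final training set can be entirely synthetic, and the labeler's workload is nearly logarithmic in $1/\eps$.
\end{abstract}

\section{Introduction}

An LLM that is trained repeatedly on its own outputs may improve, stall or collapse, depending on how those outputs are curated. Amin et al.~\cite{amin} asked how much curation is needed for continual improvement. They proved that a \emph{weak labeler}, which answers a $\beta>0$ fraction of any prompt set correctly, drives the training error to zero.

Their procedure has a second source of information, a filter that never accepts a wrong response. Every acceptance is therefore a ground-truth label. Human raters, unit tests and LLM judges offer no such certainty, and their mistakes can be systematic. Later work found that retraining with a biased verifier plateaus~\cite{yi}. What must we demand of a verifier in order to keep improving, and where does improvement stop if we demand less?

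We answer both questions exactly. Consider a promise about the verifier's performance on each batch, such as a bound on its accuracy, precision or $F_1$ score. Call $p$ a \emph{blind spot} if, on a batch in which a $p$ fraction of the responses are correct, the promise can be kept by treating all responses alike. Our results are as follows.
\begin{itemize}
\item The best accuracy that training can guarantee is the smallest blind spot that is at least $\beta$ (Theorem~\ref{thm:ceiling}). In particular, convergence to an optimal LLM is possible if and only if there is no blind spot in $[\beta,1)$.
\item One deterministic algorithm approaches this limit for every promise, at an explicit rate (Theorem~\ref{thm:upper}).
\item When the promise is a gap $\gamma$ between the true and false positive rates, the algorithm's numbers of labeler and verifier calls are both optimal up to constants, jointly in $\beta$, $\gamma$ and $\eps$ (Theorem~\ref{thm:lower}).
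\item Under standard capacity assumptions, the same accuracy is reached on unseen prompts, which the theory of \cite{amin} does not cover (Theorem~\ref{thm:test}).
\end{itemize}

\paragraph{Connection to Boosting.}
Boosting directs effort toward the current mistakes. Here nobody can say which responses are mistakes, or even how many there are. Our algorithm instead keeps the data in an ordered row of small batches and asks the verifier to re-sort neighboring batches. Wrong responses drift to the back of the row, where they are discarded and their prompts are answered again.

\section{Related work}

\paragraph{Curated Synthetic Data.}
We build on the framework of Amin et al.~\cite{amin}. Feng et al.~\cite{feng} find a phase transition for one round of imperfect verification in a linear classification model. Yi et al.~\cite{yi} show that, in linear regression, a generate--verify--retrain loop converges to the verifier's own estimate of the truth. Stroebl et al.~\cite{stroebl} show that false positives limit resampling at inference time. These works analyze particular procedures, whereas we determine the limit over all procedures. Lee et al.~\cite{lee} combine verifiers without labels by controlling the conditional dependence between them. We assume nothing about how errors depend on one another.

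\paragraph{Generalization with Verifiers.}
Rajaraman et al.~\cite{raj} obtain test error $\eps$ from a number of demonstrations that is polylogarithmic in $1/\eps$, using a perfect teacher and a perfect outcome verifier. Theorem~\ref{thm:test}(b) borrows their idea, which goes back to Freund~\cite{freund}, of spending demonstrations only on models of constant accuracy. Balcan et al.~\cite{balcan} amplify weak generators with verifiers that are learned from expert feedback. Theorem~\ref{thm:test}(a) uses the reward-class assumption of Joshi et al.~\cite{joshi} and the minimax argument of Syed and Schapire~\cite{syed}.

\paragraph{Boosting and Diffusion.}
Splitting and merging batches is the mechanism of branching-program boosters \cite{mm,ls05,ls07,ls08}. The basic martingale booster of Long and Servedio~\cite{ls05} forms its batches without labels, but needs the two acceptance rates to lie on opposite sides of a known threshold. Their ranking booster~\cite{ls07} removes this requirement by using labeled examples. Bressan et al.~\cite{bressan} characterize boostable guarantees by comparison with input-blind predictors, which is the closest precedent for blind spots. Their booster also has true labels.

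Our upper bound uses G\"artner's exponential transform~\cite{gartner}. Our lower bound uses biased coins, as in \cite{freund,lyu}, and adapts the cubic bound on moving mass along a line that Paterson et al.~\cite[Lemma 5.10]{overhang} proved for the maximum overhang problem.

\section{Preliminary Notation}

\paragraph{Datasets.}
Let $\CX$ and $\CY$ be the spaces of prompts and responses. A \emph{prompt set} is a finitely supported nonnegative weight function on $\CX$. A \emph{dataset}, or \emph{batch}, is such a function on $\CX\times\CY$. We write $|\cdot|$ for total weight, and we add and scale these objects pointwise. A \emph{labeling} of a prompt set $R$ is a dataset $D$ with $\sum_yD(x,y)=R(x)$ for all $x$.

The training prompt set $P$ gives weight $1/n$ to each of $n$ prompts, with repeated prompts adding up. A prompt set or batch is \emph{admissible} if no prompt has more weight in it than in $P$.

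\paragraph{LLMs.}
An LLM $g$ maps each prompt to a distribution over responses. An unknown function $q:\CX\times\CY\to\{0,1\}$ says which responses are correct. The accuracy $\acc(B)$ of a batch is the mean of $q$ under $B/|B|$, and $\Cov_B$ is covariance under the same distribution. For a prompt distribution $\nu$, let $\acc_\nu(g)=\Pr_{x\sim\nu,\,y\sim g(x)}[q(x,y)=1]$.

\section{Problem Setting}

\subsection{Strong Learning}

As in \cite{amin}, a \emph{strong learner} fits the conditional response distributions of its dataset exactly. It turns a labeling $D$ of $P$ into an LLM $g$ with $\acc_P(g)=\acc(D)$. Section~\ref{sec:test} replaces it with learners that generalize.

\subsection{Data Generation}

All information about $q$ comes from a labeler and a verifier. Both may know $q$ and the history of the interaction, and may give any answers that the definitions allow. A \emph{tolerance} $\tau\ge0$ lets them fail on a small amount of weight in each call. For $\tau>0$ and large $n$, nothing is promised about any individual prompt.

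\paragraph{Weak Labeler.} We use a weighted version of the labeler of \cite{amin}.

\begin{definition}[$\beta$-weak Labeler]
Let $\beta\in(0,1]$. Given an admissible prompt set $R$, a $\beta$-weak labeler with tolerance $\tau$ returns a labeling of $R$ whose correct responses have total weight at least $\beta|R|-\tau$.
\end{definition}

\paragraph{Verifier.}
Given a batch $B$, the verifier returns a \emph{verdict} $h(x,y)\in[0,1]$ for each of its elements, with $1$ meaning acceptance. Its \emph{confusion vector} is
\[
(\TP,\FN,\FP,\TN)=\sum_{x,y}B(x,y)\,\big(qh,\ q(1-h),\ (1-q)h,\ (1-q)(1-h)\big)(x,y).
\]
The true and false positive rates are $\TPR=\TP/(\TP+\FN)$ and $\FPR=\FP/(\FP+\TN)$.

\begin{definition}[Guarantee]
A \emph{guarantee} is a nonempty closed set $\CG\subseteq\mathbb R_{\ge0}^4$ that is preserved by nonnegative scaling and by two kinds of improvement:
\begin{itemize}
\item \emph{correction}, which moves weight from $\FN$ to $\TP$ or from $\FP$ to $\TN$;
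\item \emph{padding}, which increases $\TP$ or $\TN$.
\end{itemize}
A verifier \emph{obeys} $\CG$ with tolerance $\tau$ if, on every admissible batch, its confusion vector is within $\ell_1$ distance $\tau$ of $\CG$.
\end{definition}

A guarantee need not be convex, and any intersection of guarantees is a guarantee. When a guarantee is specified through ratios, we take the closure of the set on which the ratios are defined and satisfy it.

\begin{definition}[Blind Spot]
A number $p\in[0,1]$ is a \emph{blind spot} of $\CG$ if some constant verdict $t\in[0,1]$ meets $\CG$ on a batch of accuracy $p$, that is,
\[
\big(pt,\ p(1-t),\ (1-p)t,\ (1-p)(1-t)\big)\in\CG .
\]
\end{definition}

The blind spots form a closed set that contains $0$ and $1$. To state rates, we need a quantitative form of having no blind spot inside an interval.

\begin{definition}[$\gamma$-weak Verifier]
Let $0\le\ell<u\le1$ and $\gamma\in(0,1]$. Put $\Psi(p)=\gamma(p-\ell)(u-p)/(u-\ell)$ for $p\in[\ell,u]$, and $\Psi(p)=-\mathrm{dist}(p,[\ell,u])$ otherwise. A verifier is \emph{$\gamma$-weak on $[\ell,u]$} with tolerance $\tau$ if, on every nonempty admissible batch,
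\[
\Cov_B(h,q)\ \ge\ \Psi(\acc(B))-\tau/|B| .
\]
\end{definition}

On a batch of accuracy $p$ we have $\Cov_B(h,q)=p(1-p)(\TPR-\FPR)$. So for $[\ell,u]=[0,1]$ and $\tau=0$, the condition is that $\TPR-\FPR\ge\gamma$ whenever both rates are defined. The rates themselves are unknown and may change from call to call.

\subsection{Objective}

An accuracy $a$ is \emph{attainable} from $(\beta,\CG)$ if there are a tolerance $\tau>0$ and an algorithm with the following properties. Its number of calls is bounded independently of $P$. For every task $(\CX,\CY,q,P)$, every $\beta$-weak labeler and every verifier obeying $\CG$, both with tolerance $\tau$, it outputs an LLM with $\acc_P(g)\ge a$ with probability at least $1/2$.

Our negative results take $\CY=[0,1]$, which idealizes responses that are too long to guess, and give every prompt exactly one correct response. They do not restrict how the algorithm computes or trains.

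\section{Algorithm}\label{sec:alg}

Fix $\gamma$ and $\ell<\beta\le u$, and put $\beta'=(\beta-\ell)/(u-\ell)$. The algorithm has three parts. The first orders a batch so that better data comes first.

\paragraph{Procedure $\sift(B,A)$.}
Let $N=96\lceil A/(96\gamma)\rceil$, $\lambda=A/N$ and $T=\lceil18A/\lambda^2\rceil+1$.
\begin{enumerate}
\item Create \emph{trays} $B_1=\dots=B_N=B/N$.
\item For $t=1,\dots,T$, and for each $1\le i<N$ with $i\equiv t\pmod2$, send $C=B_i+B_{i+1}$ to the verifier. If $h$ is the verdict and $\bar h$ is its mean under $C/|C|$, set
\[
B_i\gets \tfrac12(1+h-\bar h)\,C,\qquad B_{i+1}\gets\tfrac12(1-h+\bar h)\,C .
\]
\end{enumerate}
Every tray keeps weight $|B|/N$. The \emph{front $\theta$-part} of the result is $B_1+\dots+B_{\theta N}$.

The second part produces a fairly good labeling of a prompt set. To \emph{recycle} data means to erase its responses and return its prompts, with their weights, to the reserve from which they came. Prompts are taken from a reserve in proportion to their weights.

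\paragraph{Procedure $\amplify(R)$.}
Use $R$ as the reserve. Fix $s=|R|/192$, and let $I\ge0$ be the least integer with $4^I\beta'>1/8$. Define a recursive subroutine.
\begin{itemize}
\item $\harvest(0)$ takes weight $s$ from the reserve and returns the labeler's labeling of it.
\item $\harvest(j+1)$ runs $\harvest(j)$ twice and sifts the sum with $A=6(j+4)$. It returns the front $\frac14$-part and recycles the rest.
\end{itemize}
While the reserve has weight at least $3s$, run $\harvest(I)$, sift the result with $A=2^{14}$, add the front $\frac1{32}$-part to the output, and recycle the rest. Then send the remaining reserve to the labeler and add its labeling to the output.

The third part maintains layers $S_1,S_2,\dots$ of weights $\frac12,\frac14,\dots$ and moves errors toward the smallest layer.

\paragraph{Algorithm $\curate(P,\eps)$.}
Use $P$ as the reserve, and let $J=\lceil\log_2(2/\eps)\rceil$.
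\begin{enumerate}
\item For phases $j=1,\dots,J$:
\begin{enumerate}
\item Apply $\amplify$ to three quarters of the reserve. Let $S_j$ be $\frac23$ times the result, and let $S_{j+1}$ be $\frac13$ times the result.
\item For $k=1,\dots,j$, sift $S_k+S_{k+1}$ with $A=48$. Replace $S_k$ by the front $\frac23$-part and $S_{k+1}$ by the rest.
\item Recycle $S_{j+1}$. The reserve now has weight $2^{-j}$.
\end{enumerate}
\item Send the reserve to the labeler. Add its labeling to $S_1+\dots+S_J$ to obtain a labeling $D$ of $P$, and train an LLM on $D$.
\end{enumerate}
The weight of each prompt is conserved throughout, so every call is admissible.

\section{Main results}

Complete proofs of all four theorems are in Appendix~\ref{sec:proofs}.

\begin{theorem}[The limit of training]\label{thm:ceiling}
For every $\beta\in(0,1]$ and every guarantee $\CG$, the supremum of the attainable accuracies is
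\[
p^*=\min\{p\ge\beta:\ p\text{ is a blind spot of }\CG\}.
\]
When $p^*>\beta$, this supremum is approached by $\curate$.
\end{theorem}

Solving for the blind spots gives the following limits.
\begin{center}
\begin{tabular}{ll}
\toprule
Guarantee on each batch & Limiting accuracy $p^*$\\
\midrule
Verdict accuracy at least $a>1/2$ & $a$ if $1-a<\beta<a$, and $\beta$ otherwise\\
Precision at least $\pi$, recall at least $r>0$ & $\max\{\beta,\pi\}$\\
$F_1$ score at least $f$ & $\max\{\beta,f/(2-f)\}$\\
$\TPR-\FPR\ge\gamma>0$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
The acceptance probabilities of the filter in \cite{amin} satisfy the second row with $\pi=1$. That row shows that no smaller precision can take its place. The last row shows that precision can nevertheless be dispensed with. The first row has a discontinuity: with a 90\% accurate verifier, a labeler with $\beta=0.10$ cannot be improved upon, while one with $\beta=0.11$ can be brought arbitrarily close to $0.90$.

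For the rates, write $L=\ln(2/\eps)$.

\begin{theorem}[Rate of convergence]\label{thm:upper}
There is an absolute constant $c>0$ for which the following holds. Let $\eps\in(0,1)$ and $\ell<\beta\le u$. Suppose that the labeler is $\beta$-weak and the verifier is $\gamma$-weak on $[\ell,u]$, both with tolerance
\[
\tau\le \frac{c\,\eps(\beta-\ell)\gamma^2}{\ln(2/(\eps\beta'))}.
\]
Then $\curate(P,\eps)$ produces a labeling of $P$ with accuracy at least $u-\eps$, using
\[
O\Big(\frac L{\beta'}\Big)\text{ labeler calls}\qquad\text{and}\qquad O\Big(\frac L{\gamma^3}\Big(\frac1{\beta'}+L\Big)\Big)\text{ verifier calls}.
\]
The batches sent to the verifier have total weight $O\big((1/\beta'+L)/\gamma^2\big)$.
\end{theorem}

\begin{proof}[Proof sketch]
The accuracy of a single tray is hard to control, since an unexpectedly good verdict depletes the rear tray. We track the total correct weight in the first $i$ trays instead. An exponential of this quantity is dominated by the solution of a linear recurrence, whatever the verifier does. Hence $O(A^2/\gamma^3)$ calls sort a batch up to a relative error that is exponentially small in $A$. It follows that each level of $\harvest$ nearly quadruples the excess of the accuracy over $\ell$, and that each phase of $\curate$ halves a bound on the remaining gap to $u$.
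\end{proof}

\begin{theorem}[Optimality]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $\beta,\gamma,\eps\in(0,c]$. Consider a randomized algorithm that makes at most $Q_{\rm lab}$ labeler calls and $Q_{\rm ver}$ verifier calls, where both bounds are finite and independent of $P$. Suppose that it reaches accuracy $1-\eps$ with probability at least $1/2$ on every task, against every $\beta$-weak labeler and every verifier that is $\gamma$-weak on $[0,1]$, both with tolerance $0$. Then
\[
Q_{\rm lab}\ge\frac{cL}\beta\qquad\text{and}\qquad Q_{\rm ver}\ge\frac{cL}{\gamma^3}\Big(\frac1\beta+L\Big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
The adversary keeps the posterior log-odds that each response is correct on a grid of spacing $\Theta(\gamma)$. It can answer any batch validly while giving new information at essentially one grid point. A response needs about $\gamma^{-2}$ such steps to travel a constant distance. Meanwhile the responses spread over about $\gamma^{-1}$ grid points, so this takes $\gamma^{-3}$ calls. One instance forces $L/\beta$ repetitions of this work. Another forces $L$ repetitions at each of about $L$ levels of confidence.
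\end{proof}

\subsection{Generalization}\label{sec:test}

Now let $P$ consist of $n$ independent draws from an unknown distribution $\nu$. The trained model answers once, with no verifier at test time. Part (a) below allows many correct responses, chosen adversarially by the labeler. Part (b) shows what synthetic data contributes: it does almost all of the labeler's work.

\begin{theorem}[Unseen prompts]\label{thm:test}
Let $\eps,\delta\in(0,1/2)$.
\begin{enumerate}
\item[(a)] Suppose that $\CY$ is finite and $q$ belongs to a known finite class $\CQ$. Under the hypotheses of Theorem~\ref{thm:upper}, there is a learner with which $\curate$ achieves $\acc_\nu(g)\ge u-3\eps$ with probability at least $1-\delta$, using
\[
n=O\big(\eps^{-4}\log(2|\CY|)\log(2|\CQ|)+\eps^{-2}\log(1/\delta)\big).
\]
\item[(b)] Suppose that each response has a final answer, and is correct exactly when that answer is the unique right one for its prompt. Let $\CH$ be a known class of deterministic models that contains an always-correct model. Let $d\ge1$ bound the VC dimension of $\{x\mapsto q(x,g(x)):g\in\CH\}$. Suppose that the hypotheses of Theorem~\ref{thm:upper} hold on each sampled prompt set, with $[\ell,u]=[0,1]$ and error parameter $\eps/4$.

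Then an algorithm with $n=O((dL+\log(1/\delta))/\eps)$ finds a single $g\in\CH$ with $\acc_\nu(g)\ge1-\eps$, with probability at least $1-\delta$. It satisfies the call bounds of Theorem~\ref{thm:upper}, every response in its final training set is model-generated, and the total number of prompts shown to the labeler is
\[
O\big(\beta^{-1}L\,(d+\log(L/\delta))\big).
\]
\end{enumerate}
\end{theorem}

\subsection{Relationship to Boosting}

With true labels, boosting turns an advantage $\gamma$ into error $\eps$ in $O(L/\gamma^2)$ calls~\cite{freund}. Theorems~\ref{thm:ceiling} and~\ref{thm:lower} isolate two things that those labels provide.

First, a booster with labels can rebalance the classes to any proportion at which its weak learner is informative. An algorithm without labels starts at accuracy $\beta$, and can be stopped at the first blind spot on its way up. Second, a booster with labels can make progress on all examples in one call. Without labels, a verifier that receives examples of differing credibility can earn its advantage by repeating what the algorithm already knows. This is why the number of calls scales as $\gamma^{-3}$, although the total verified weight scales only as $\gamma^{-2}$.

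\section{Conclusion \& Future Work}

Training can converge to an optimal LLM without any certified response. It can do so exactly when the verifier is required to beat blind guessing at every accuracy in $[\beta,1)$. Otherwise the first blind spot is the limit.

These are worst-case statements about a guarantee, and a particular verifier may do better than its guarantee. Having no blind spot is also a real demand. A fixed binary judge with false positives cannot discriminate among the responses that it accepts, so the verifier must apply new scrutiny as its batches improve. We have not tested how well real verifiers do this, and we have not optimized constants. Two further questions are the optimal number of calls for each individual guarantee, and whether the benefit of synthetic data in Theorem~\ref{thm:test}(b) survives misspecification.

\begin{thebibliography}{99}\small
\bibitem{amin} K. Amin, S. Babakniya, A. Bie, W. Kong, U. Syed, S. Vassilvitskii. Escaping collapse: The strength of weak data for large language model training. arXiv:2502.08924, 2025.
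\bibitem{balcan} M.-F. Balcan, A. Blum, K. Fragkia, Z. Li, D. Sharma. Verify to amplify: Improving reasoning via learned chain-of-thought verification. arXiv:2603.03538, 2026.
\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
\bibitem{bressan} M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, M. Thiessen. Of dice and games: A theory of generalized boosting. arXiv:2412.08012, 2024.
\bibitem{feng} Y. Feng, E. Dohmatob, P. Yang, F. Charton, J. Kempe. Beyond model collapse: Scaling up with synthesized data requires verification. arXiv:2406.07515, 2024.
\bibitem{freund} Y. Freund. Boosting a weak learning algorithm by majority. \emph{Inform. Comput.}, 1995.
\bibitem{gartner} J. G\"artner. Convergence towards Burgers' equation and propagation of chaos for weakly asymmetric exclusion processes. \emph{Stochastic Process. Appl.}, 1988.
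\bibitem{joshi} N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
\bibitem{lee} J. Lee, V. Ma, S. Zhao, Y. Nair, A. Spector, R. Cohen, E. Cand\`es. FUSE: Ensembling verifiers with zero labeled data. arXiv:2604.18547, 2026.
\bibitem{ls05} P. Long, R. Servedio. Martingale boosting. \emph{COLT}, 2005.
\bibitem{ls07} P. Long, R. Servedio. Boosting the area under the ROC curve. \emph{NIPS}, 2007.
\bibitem{ls08} P. Long, R. Servedio. Adaptive martingale boosting. \emph{NIPS}, 2008.
\bibitem{lyu} X. Lyu, H. Wu, J. Yang. The cost of parallelizing boosting. arXiv:2402.15145, 2024.
\bibitem{mm} Y. Mansour, D. McAllester. Boosting using branching programs. \emph{J. Comput. System Sci.}, 2002.
\bibitem{overhang} M. Paterson, Y. Peres, M. Thorup, P. Winkler, U. Zwick. Maximum overhang. arXiv:0707.0093; \emph{Amer. Math. Monthly}, 2009.
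\bibitem{raj} N. Rajaraman, A. Huang, M. Dud\'ik, R. Schapire, D. Foster, A. Krishnamurthy. Learning to reason with curriculum I: Provable benefits of autocurriculum. arXiv:2603.18325, 2026.
\bibitem{stroebl} B. Stroebl, S. Kapoor, A. Narayanan. Inference scaling fLaws: The limits of LLM resampling with imperfect verifiers. arXiv:2411.17501, 2024.
\bibitem{syed} U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. \emph{NIPS}, 2007.
\bibitem{yi} B. Yi, Q. Liu, Y. Cheng, H. Xu. Escaping model collapse via synthetic data verification: Near-term improvements and long-term convergence. arXiv:2510.16657, 2025.
\end{thebibliography}

\appendix
\section{Theoretical Analysis}\label{sec:proofs}

We prove Theorem~\ref{thm:upper} first, since Theorem~\ref{thm:ceiling} depends on it.

\subsection{Proof of Theorem~\ref{thm:upper}}

Rescale quality by setting $v=(q-\ell)/(u-\ell)$, and let $\tau'=\tau/(u-\ell)$. A batch has \emph{value} $\val(B)=\sum B(x,y)v(x,y)$, \emph{grade} $\val(B)/|B|$, and \emph{deficit} $|B|-\val(B)$. For $[\ell,u]=[0,1]$ these are its correct weight, its accuracy and its wrong weight. In general they can be negative.

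The labeler's output on $R$ has value at least $\beta'|R|-\tau'$. On a batch $B$ of grade $\rho$, the verifier satisfies
\begin{equation}\label{eq:ver}
\Cov_B(h,v)\ge\psi(\rho)-\frac{\tau'}{|B|},\qquad
\psi(\rho)=\begin{cases}\rho&\rho<0,\\ \gamma\rho(1-\rho)&0\le\rho\le1,\\ 1-\rho&\rho>1.\end{cases}
\end{equation}

Every use of $\sift$ has $A\ge24$, so $\gamma/5\le\lambda\le\gamma$ and $T=O(A/\gamma^2)$. It makes $O(A^2/\gamma^3)$ calls, of total weight at most $T|B|$.

\begin{lemma}\label{lem:sift}
Suppose that $\val(B)\ge b|B|-\Delta$, where $b\in[0,1]$ and $\Delta\ge0$. Let $\theta\in(0,1)$ with $\theta N$ an integer. After $\sift(B,A)$, the front $\theta$-part has value at least $\phi|B|-\Delta-T\tau'$, for each of the following choices of $\phi$:
\begin{enumerate}
\item[(a)] $\phi=b-2b\,e^{-A(\theta-b)}$;
\item[(b)] $\phi=\theta-2/A$, provided that $b\ge\theta$;
\item[(c)] $\phi=\theta-2(1-b)\,e^{-A(b-\theta)}$.
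\end{enumerate}
\end{lemma}

\begin{proof}
Measure weights, values, $\Delta$ and $\tau'$ in units of $|B|/N$. Let $F_i$ be the value of the first $i$ trays, and let $Z_i=e^{-\lambda(F_i+\Delta)}$. Initially $Z_i\le e^{-\lambda bi}$ for $0\le i\le N$. The endpoints $Z_0$ and $Z_N$ never change.

An update at $i$ changes only $F_i$. Its batch $C$ has weight $2$ and grade $\rho=(F_{i+1}-F_{i-1})/2$, and the new front tray has value $\rho+\Cov_C(h,v)$. By \eqref{eq:ver},
\[
Z_i^{\rm new}\le e^{\lambda\tau'}\,Z_{i-1}\,e^{-\lambda(\rho+\psi(\rho))}.
\]
For $\rho\in[0,1]$, integrating $\tanh x\le x$ gives
\[
\ln\cosh(\lambda/2)-\ln\cosh\big(\lambda(\rho-\tfrac12)\big)\le\tfrac12\lambda^2\rho(1-\rho)\le\lambda\psi(\rho).
\]
Put $\mu=1/\cosh(\lambda/2)$, and note that $Z_{i+1}=Z_{i-1}e^{-2\lambda\rho}$. The cases $\rho\in[0,1]$, $\rho>1$ and $\rho<0$ give, respectively, the three terms in
\begin{equation}\label{eq:rec}
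Z_i^{\rm new}\le e^{\lambda\tau'}\max\Big\{\tfrac\mu2\big(e^{-\lambda/2}Z_{i-1}+e^{\lambda/2}Z_{i+1}\big),\ \ e^{-\lambda}Z_{i-1},\ \ Z_{i+1}\Big\}.
\end{equation}

Let $V_t(i)$ be any nonnegative linear combination of the functions $1$, $e^{-\lambda i}$ and $\mu^te^{-\lambda i/2}$. If $V_{t-1}$ is substituted for $Z$ inside the maximum, the first term equals $V_t(i)$. The other two are at most $V_t(i)$, because $\mu\ge e^{-\lambda/2}$.

Suppose that $V_0(i)\ge e^{-\lambda bi}$ for all $i$, and that $V_t(0)\ge1$ and $V_t(N)\ge e^{-Ab}$ for all $t$. By induction using \eqref{eq:rec}, after iteration $t$ we have $Z_i\le e^{\lambda t\tau'}V_t(i)$ for every $i\equiv t\pmod 2$. The index $\theta N$ is last updated at some $t\in\{T-1,T\}$. For this $t$ we have $\mu^t\le e^{-3A/2}$, since $\ln\cosh(\lambda/2)\ge\lambda^2/12$. It remains to choose $V$ so that $V_t(\theta N)\le e^{-A\phi}$.

For (a) and (b), take
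\[
V_t(i)=e^{-Ab}+(1-e^{-Ab})\big(e^{-\lambda i}+e^{A/2}\mu^te^{-\lambda i/2}\big).
\]
Here $V_0\ge1$, and the endpoint conditions hold. At the end, $V_t(\theta N)\le e^{-Ab}+2(1-e^{-Ab})e^{-A\theta}$. If $b\ge\theta$, this is at most $3e^{-A\theta}$, which proves (b). In general, using $e^x-1\le xe^x$, it is at most $e^{-Ab}\exp(2Ab\,e^{-A(\theta-b)})$, which proves (a).

For (c), take
\[
V_t(i)=e^{-\lambda i}+(e^{A(1-b)}-1)\big(e^{-A}+\mu^te^{-\lambda i/2}\big).
\]
Here $V_0(i)\ge e^{A(1-b)}e^{-\lambda i}\ge e^{-\lambda bi}$, and the endpoint conditions hold. At the end,
\[
V_t(\theta N)\le e^{-A\theta}+2(e^{A(1-b)}-1)e^{-A}\le e^{-A\theta}\exp\big(2A(1-b)e^{-A(b-\theta)}\big).\qedhere
\]
\end{proof}

Let $\xi$ be the largest value of $T\tau'$ over all uses of $\sift$. Since $4^I\le1/\beta'$, we have $\tau'\le\xi=O(\tau'\gamma^{-2}\ln(2/\beta'))$. Recall that $2^J\le4/\eps$, and note that $\beta'\ln(2/\beta')\le1$. For a small enough constant $c$, the assumed tolerance therefore gives
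\begin{equation}\label{eq:xi}
\xi\le2^{-23}\beta'\eps\qquad\text{and}\qquad(J+1)2^J\xi\le\tfrac1{16}.
\end{equation}

\begin{lemma}\label{lem:amp}
If $|R|\ge\eps/4$, then $\amplify(R)$ returns a labeling of $R$ with deficit at most $|R|/32$. It makes $O(1/\beta')$ labeler calls and $O(1/(\beta'\gamma^3))$ verifier calls. The latter have total weight $O(|R|/(\beta'\gamma^2))$.
\end{lemma}

\begin{proof}
The output of $\harvest(j)$ has weight $s2^{-j}$. At any time the recursion holds weight at most $s+\sum_{j\ge0}s2^{-j}=3s$, so the reserve suffices. By \eqref{eq:xi}, $\xi\le2^{-13}\beta's$.

We claim that, for $j\le I$, this output has grade at least
\[
b_j=4^{j-1}\beta'(1+2^{-j}).
\]
For $j=0$ this follows from $\tau'\le\beta's/2$. For $j<I$ we have $b_j\le1/16$. Apply Lemma~\ref{lem:sift}(a) to the sum $B$ of two such outputs, with $b=b_j$, $\Delta=0$ and $\theta=1/4$. We have
\[
2e^{-A(\theta-b_j)}\le2e^{-3(j+4)/4}\le2^{-j-3}\qquad\text{and}\qquad\xi\le\beta's/16\le2^{-j-3}b_j|B|.
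\]
So the front quarter has grade at least $4b_j(1-2^{-j-2})\ge b_{j+1}$, proving the claim.

Now let $B$ be an output of $\harvest(I)$. Its grade exceeds $1/32$, and $|B|=s2^{-I}\ge\beta's$. By Lemma~\ref{lem:sift}(b) with $b=\theta=1/32$, the part that is kept has deficit at most $2^{-13}|B|+\xi\le2^{-12}|B|$. This is $1/128$ of its weight. The last labeler call covers weight less than $|R|/64$ and returns value at least $-\tau'$. The total deficit is thus at most $|R|/128+|R|/64+\tau'\le|R|/32$.

Each pass of the loop outputs weight $s2^{-I}/32$, so there are $O(2^I)$ passes. A pass makes $2^I$ labeler calls and one sift with $A=2^{14}$. For each $j<I$, it also makes $2^{I-j-1}$ sifts with $A=6(j+4)$, on batches of weight at most $2s$. The cost bounds follow from $\sum_j2^{-j}(j+4)^2<\infty$ and $4^I\le1/\beta'$.
\end{proof}

\begin{lemma}\label{lem:layers}
Let $W_k$ be the deficit of $S_1+\dots+S_k$. After phase $j$ of $\curate$,
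\[
W_k\le U_j(k):=\frac{2^k4^{-j}}{32}+2k\xi\qquad\text{for }0\le k\le j.
\]
\end{lemma}

\begin{proof}
We use induction on $j$. The case $j=0$ holds because $W_0=0$. In phase $j$, the input to $\amplify$ has weight $3\cdot2^{-j-1}\in[\eps/4,2^{1-j}]$. By Lemma~\ref{lem:amp}, both $S_j$ and $S_j+S_{j+1}$ have deficit at most $2^{1-j}/32$. Hence, before step (b), $W_k\le U_{j-1}(k)$ for all $k\le j+1$.

The $k$th sift of step (b) changes only $W_k$. By induction on $k$, just before this sift,
\[
W_{k-1}\le U^-:=U_j(k-1)\qquad\text{and}\qquad W_{k+1}\le U^+:=U_{j-1}(k+1).
\]
Its batch $B$ has weight $\frac32\,2^{-k}$. Put $w=(U^+-U^-)/|B|$. By \eqref{eq:xi},
\[
0\le w\le\tfrac16\,4^{k-j}+\tfrac43(k+1)2^k\xi\le\tfrac14 .
\]
Apply Lemma~\ref{lem:sift}(c) with $b=1-w$, $\theta=2/3$ and $\Delta=\max\{0,\ W_{k+1}-W_{k-1}-w|B|\}$. We have $2e^{-A(b-\theta)}\le2e^{-4}\le1/16$. Also
\[
W_{k-1}+\Delta=\max\{W_{k-1},\ W_{k+1}-U^++U^-\}\le U^-.
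\]
Therefore
\[
W_k^{\rm new}\le U^-+\frac{U^+-U^-}{16}+\xi
=\frac{31}{32}\cdot\frac{2^k4^{-j}}{32}+\Big(2k-\frac34\Big)\xi\le U_j(k).\qedhere
\]
\end{proof}

The final labeler call adds deficit at most $2^{-J}+\tau'$. By Lemma~\ref{lem:layers} and \eqref{eq:xi}, the deficit of $D$ is at most $2^{-J}(\frac1{32}+1+\frac18)\le\eps$. Thus $\acc(D)\ge u-(u-\ell)\eps\ge u-\eps$.

There are $J$ uses of $\amplify$, on sets of total weight $O(1)$. There are $O(J^2)$ other sifts, each with $A=48$, on batches of total weight $O(J)$. Adding their costs proves Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:ceiling}}

\begin{lemma}\label{lem:blind}
Suppose that $\ell<u$ and $[\ell,u]\subseteq[0,1]$ contains no blind spot of $\CG$. Then there is $\gamma\in(0,1]$ such that every verifier obeying $\CG$ with tolerance $\tau$ is $\gamma$-weak on $[\ell,u]$ with tolerance $4\tau$.
\end{lemma}

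\begin{proof}
A nonzero confusion vector $M$ with coordinate sum $|M|$ determines the batch accuracy $p(M)=(\TP+\FN)/|M|$ and the covariance $\kappa(M)=(\TP\cdot\TN-\FP\cdot\FN)/|M|^2$. Since $0$ and $1$ are blind spots, $0<\ell<u<1$. Consider $M\in\CG$ with $|M|=1$, accuracy $p$ and mean verdict $\bar h$.

Suppose that $p\in[\ell,u]$. If $\TPR\le\FPR$, correction could raise $\TPR$ until it equals $\FPR$, making $p$ a blind spot. So $\kappa(M)>0$. By compactness, there is $\gamma\in(0,1]$ with $\kappa(M)\ge\gamma\ge\Psi(p)$ for all such $M$.

Suppose that $p>u$. Choose $t<1$ with $tp=p-u$, and pad $(1-t)M$ with true negatives of weight $t$. The result lies in $\CG$ and has accuracy $u$, so its covariance $(1-t)(\kappa(M)+tp\bar h)$ is positive. Hence $\kappa(M)\ge-(p-u)=\Psi(p)$.

Suppose that $p<\ell$. Pad with true positives instead, taking $t(1-p)=\ell-p$. The covariance becomes $(1-t)(\kappa(M)+t(1-p)(1-\bar h))$. Hence $\kappa(M)\ge-(\ell-p)=\Psi(p)$.

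Thus $\Phi(M)=|M|\big(\kappa(M)-\Psi(p(M))\big)$, with $\Phi(0)=0$, is nonnegative on $\CG$. The partial derivatives of $|M|\kappa(M)$ are at most $5/4$ in absolute value. Those of $|M|\Psi(p(M))$ are at most $2$, because $\Psi$ is $1$-Lipschitz and $|\Psi|\le1$. So $\Phi$ is $4$-Lipschitz in $\ell_1$, and $\Phi\ge-4\tau$ within distance $\tau$ of $\CG$.
\end{proof}

\paragraph{Every accuracy below $p^*$ is attainable.}
If $p^*=\beta$, one labeler call gives accuracy at least $\beta-\tau$. Otherwise $\beta$ is not a blind spot. Since the blind spots form a closed set, for any $u\in(\beta,p^*)$ there is $\ell<\beta$ such that $[\ell,u]$ contains none. By Lemma~\ref{lem:blind} and Theorem~\ref{thm:upper}, $u-\eps$ is attainable for every $\eps>0$.

\paragraph{No accuracy above $p^*$ is attainable.}
Fix $\tau>0$ and an algorithm that makes at most $Q$ calls. Let $t$ be a constant verdict that witnesses the blind spot $p^*$. Independently for each of $n$ distinct prompts, let the correct response be $0$ with probability $p^*$, and a uniform point of $(0,1]$ otherwise.

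Consider the run in which the labeler always responds $0$, and the verifier gives verdict $t$ to the response $0$ and verdict $0$ to all other responses. This run is independent of $q$. Almost surely, every nonzero response that is submitted is wrong, and the output LLM gives no mass to a nonzero correct response.

Suppose that a batch puts weight $W$ on the response $0$. Since each prompt has weight at most $1/n$, Hoeffding's inequality shows that the correct weight is within $\tau/2$ of $p^*W$, except with probability $2e^{-\tau^2n/2}$. The confusion vector is then within $\ell_1$ distance $\tau$ of its mean, which lies in $\CG$ by scaling and padding. The same estimate shows that each labeler answer is valid, because $p^*\ge\beta$.

Let the actual labeler and verifier give these answers whenever they are valid, and answer perfectly otherwise. They always satisfy their definitions, and the two runs agree with probability at least $1-2Qe^{-\tau^2n/2}$. In the run above, the output's accuracy is at most the fraction of prompts whose correct response is $0$. This tends to $p^*$ in probability. So for any $a>p^*$ and large $n$, some $q$ makes the success probability less than $1/2$. \qed

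\subsection{Proof of Theorem~\ref{thm:lower}}

We describe a random task with $n$ distinct prompts, together with \emph{nominal} answers. As above, the actual labeler and verifier replace any invalid nominal answer by a perfect one. We will show that this happens with probability at most $0.01$. The algorithm must therefore succeed in the nominal run with probability at least $0.49$. Throughout, $o(1)$ refers to $n\to\infty$ with everything else fixed.

Let $\sigma(\omega)=1/(1+e^{-\omega})$, $K=\lfloor1/(9\gamma)\rfloor$ and $\eta=1/K$. Then $K\ge1/(18\gamma)$ and $\tanh(\eta/4)\ge2\gamma$.

\paragraph{Tapes.}
Each prompt has an independent random \emph{tape}, drawn in advance and disclosed gradually. Its parameters are an integer $\omega_0$ and a probability $r$. Write $p_0=\sigma(\omega_0)$.

The tape consists of \emph{trials} numbered $0,1,\dots$. A trial concerns a disclosed \emph{candidate} response, whose posterior probability of being correct is initially $p_0$. The first candidate is uniform in $[0,1]$. Each \emph{reading} discloses a sign. Given the candidate's quality $q$, the signs are independent and equal $2q-1$ with probability $\sigma(\eta)$. A reading thus moves the posterior log-odds by $\pm\eta$. The trial is \emph{complete} when they reach $\omega_0\pm1$.

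Let $p$ be the posterior at that moment. A coin, which is then disclosed, decides whether another trial follows. There are two types of tape.
\begin{itemize}
\item \emph{Type A} has $\omega_0=\lceil\ln(4\beta)\rceil+1$ and $r=1-81\beta$. During a trial the posterior lies in $[2\beta,81\beta]$. The tape stops if the candidate is correct. Otherwise it continues with probability $r/(1-p)$, with a fresh uniform candidate that is correct with probability $p_0$.
\item \emph{Type B} has $\omega_0\ge2$ and $r=1/3$. The tape continues with the same candidate. It does so with probability $rp_0/p$ if the candidate is correct, and $r(1-p_0)/(1-p)$ if it is wrong. Both numbers are at most $e/3$.
\end{itemize}
In both cases, given what has been disclosed, the tape continues with probability exactly $r$, and the next trial starts at posterior $p_0$. The prompt's unique correct response is the last candidate if that is correct, and a fresh uniform point otherwise.

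A prompt is \emph{open} until its tape stops. It is then \emph{closed}, and everything about it is disclosed. The adversary may also \emph{expose} an open prompt, which closes it immediately.

Instance A has $G=1$ group of prompts, all of type A. Instance B has $G=\lfloor\ln(1/\eps)/8\rfloor$ groups of type B, with $\omega_0=2,4,\dots,2G$. Each group has $m=n/G$ prompts. Candidates of open prompts have log-odds in $\eta\mathbb Z\cap(\omega_0-1,\omega_0+1)$, and these sets are disjoint for different groups. Their posteriors lie in $[2\beta,1-\eps^{1/4}/6]$. Let $\zeta=\min\{2\beta,\eps^{1/4}/6\}$.

\paragraph{Nominal answers.}
Fix a large integer $H$. The labeler exposes the $H$ heaviest open prompts in its input, or all of them if there are fewer. It returns the correct response for each closed prompt and the current candidate for each open one.

The verifier exposes the $H$ open prompts whose current candidates are heaviest in its batch $B$, or all such prompts if there are fewer. If no current candidate of an open prompt remains in $B$, all qualities in $B$ are almost surely known, and it returns $h=q$. Otherwise let $M_1$ and $M_0$ be the posterior mean correct and wrong weights of $B$. Let $\hat\omega$ be a point of $\eta\mathbb Z$ nearest to $\omega^*=\ln(M_1/M_0)$. Each element of $B$ has log-odds in $\eta\mathbb Z\cup\{\pm\infty\}$. The verifier accepts those above $\hat\omega$ and rejects those below. For each element at $\hat\omega$, it takes one reading and accepts if the sign is positive.

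The choice of what to disclose depends only on earlier disclosures and the algorithm's randomness. Conditionally on these, the tapes remain independent, with the posteriors described above.

\begin{lemma}\label{lem:valid}
For some $H$ independent of $n$, all nominal answers are valid with probability at least $0.99$.
\end{lemma}

\begin{proof}
After the exposures, the accuracy of a labeler answer has conditional mean at least $2\beta$ and variance at most $1/H$. It is below $\beta$ with probability at most $1/(H\beta^2)$.

Consider a verifier call in which some uncertain candidate remains. With probability tending to $1$ as $H\to\infty$, the exposed candidates include at least $H\zeta/2$ correct ones and as many wrong ones. Each remaining uncertain candidate then has weight at most $2\min\{M_0,M_1\}/(H\zeta)$. So the four quantities
\[
\TP/M_1,\qquad(\TP+\FN)/M_1,\qquad\FP/M_0,\qquad(\FP+\TN)/M_0
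\]
have conditional variance at most $2/(H\zeta)$. The second and fourth have mean $1$.

For an element $z$ with posterior $p_z$ and log-odds $\omega_z$, put $a_z=B(z)p_z/M_1$ and $b_z=B(z)(1-p_z)/M_0$. Then $\sum a_z=\sum b_z=1$ and $a_z/b_z=e^{\omega_z-\omega^*}$. Consequently,
\[
\E\Big[\frac{\TP}{M_1}-\frac{\FP}{M_0}\Big]=\frac12\sum_z\Big(a_z\E[2h(z)-1\mid q(z)=1]-b_z\E[2h(z)-1\mid q(z)=0]\Big).
\]
If $\omega_z=\hat\omega$, the summand is $(a_z+b_z)\tanh(\eta/2)$. Otherwise it is
\[
|a_z-b_z|=(a_z+b_z)\tanh(|\omega_z-\omega^*|/2),
\]
and $|\omega_z-\omega^*|\ge\eta/2$. The expectation is therefore at least $\tanh(\eta/4)\ge2\gamma$.

By Chebyshev's inequality, $\TPR-\FPR\ge\gamma$ with probability tending to $1$ as $H\to\infty$, uniformly over batches and histories. A union bound over the $Q_{\rm lab}+Q_{\rm ver}$ calls completes the proof.
\end{proof}

Fix a group, and let $\bar\jmath$ be the largest integer with $r^{\bar\jmath}\ge4\sqrt\eps$. Give a reading in trial $j$ the weight $r^{-j}/m$ if $j\le\bar\jmath$, and weight zero otherwise. Let $X_t$ be the total weight of the readings taken in this group during the $t$th verifier call. Put $s_0=\sigma'(\omega_0)$. Since $|(\ln\sigma')'|\le1$,
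\begin{equation}\label{eq:slope}
s_0/e\le\sigma'(\omega)\le es_0\qquad\text{for }|\omega-\omega_0|\le1.
\end{equation}

\begin{lemma}\label{lem:first}
For large $n$, $\ \E\sum_tX_t\ge(\bar\jmath+1)K^2/(5e^4)$.
\end{lemma}

\begin{proof}
If a prompt is open at the end and its candidate is wrong, its correct response is an undisclosed uniform point. The output LLM then almost surely fails on that prompt. These events are conditionally independent, each with probability at least $\eps^{1/4}/6$. For small $\eps$ we have $\sqrt\eps\,m\cdot\eps^{1/4}/6\ge2\eps n$. So the probability of succeeding while more than $\sqrt\eps\,m$ prompts remain open is $o(1)$. Hence, with probability at least $0.49-o(1)$, at most $\sqrt\eps\,m$ prompts remain open.

Fix $j\le\bar\jmath$. By the law of large numbers, the fraction of tapes in the group that contain trial $j$ tends to $r^j$. Each such prompt completes that trial unless it remains open or is exposed, and only $o(m)$ prompts are exposed. Thus, with probability at least $0.4$, at least $r^jm/2$ prompts complete trial $j$. The expected number is at least $r^jm/5$.

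Follow one prompt's posterior through trial $j$, stopping at completion (before the coin), just before exposure, or at the end of the run. This is a bounded martingale. By \eqref{eq:slope}, each reading changes it by at most $e\eta s_0$, and completion displaces it by at least $s_0/e$. Orthogonality of martingale increments gives
\[
\E[\text{number of readings in trial }j]\ge e^{-4}K^2\Pr[\text{trial }j\text{ is completed}].
\]
Multiply by $r^{-j}/m$, and sum over the prompts and over $j$.
\end{proof}

\begin{lemma}\label{lem:second}
For large $n$, $\ \E\sum_tX_t^2\le40(\bar\jmath+1)K$.
\end{lemma}

\begin{proof}
Expand each square over ordered pairs of prompts. The diagonal contributes at most $Q_{\rm ver}r^{-2\bar\jmath}/m=o(1)$.

Fix two distinct prompts, with current trial numbers $j,j'$ and posteriors $p,p'$. Let \emph{stage $k$} be the period in which both are open and $j+j'=k$. The process $r^{-j-j'}\mathbf 1\{\text{both are open}\}$ starts at $1$. It is a nonnegative supermartingale, because each tape continues with conditional probability $r$ and exposure can only lower the process. By the maximal inequality, stage $k$ is reached with probability at most $r^k$.

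During a stage, follow $|p-p'|$ until just before a coin or an exposure ends the stage. This is a submartingale with values in $[0,2es_0]$. If both prompts are read in the same call, both are at $\hat\omega$, so $p=p'$ beforehand. Their signs are conditionally independent, and each is positive with probability in $[1/4,3/4]$. The signs therefore differ with probability at least $3/8$, in which case $|p-p'|$ becomes at least $2\eta s_0/e$. So, given that the stage is reached, the expected number of calls in it that read both prompts is at most
\[
\frac{2es_0}{(3/8)(2\eta s_0/e)}\le20K.
\]
Each such call contributes at most $r^{-k}/m^2$, and only stages $k\le2\bar\jmath$ contribute. Summing over stages and pairs gives $20(2\bar\jmath+1)K+o(1)$.
\end{proof}

\paragraph{Verifier calls.}
Let $Q'$ be the number of calls that take a reading in the fixed group. By the Cauchy--Schwarz inequality and Lemmas~\ref{lem:first} and~\ref{lem:second},
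\[
\E Q'\ge\frac{(\E\sum_tX_t)^2}{\E\sum_tX_t^2}\ge\frac{(\bar\jmath+1)K^3}{1000e^8}.
\]
A call takes readings at only one grid point, and hence in at most one group. So $Q_{\rm ver}=\Omega(G(\bar\jmath+1)/\gamma^3)$. Instance A has $G=1$ and $\bar\jmath+1=\Omega(L/\beta)$. Instance B has $G=\Omega(L)$ and $\bar\jmath+1=\Omega(L)$. The larger of the two bounds is at least half their sum, as required.

\paragraph{Labeler calls.}
Give each prompt an independent uniform correct response, and let the verifier be perfect. In each call, the labeler discloses the correct responses of the $H$ heaviest undisclosed prompts. It discloses that of every other prompt independently with probability $2\beta$. It returns the correct response on disclosed prompts and $0$ elsewhere.

As in Lemma~\ref{lem:valid}, these answers are all valid with probability at least $0.99$ for large $H$. With probability $1-o(1)$, a fraction at least $(1-2\beta)^{Q_{\rm lab}}-o(1)$ of the prompts stays undisclosed, and the output almost surely fails on them. Therefore $(1-2\beta)^{Q_{\rm lab}}\le\eps$, which gives $Q_{\rm lab}=\Omega(L/\beta)$. \qed

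\subsection{Proof of Theorem~\ref{thm:test}}

\paragraph{Part (a).}
Let $k=\lceil\ln(2|\CY|)/(2\eps^2)\rceil$. Let $\Pi$ consist of the models
\[
x\mapsto\arg\max_y\sum_{i=1}^kq_i(x,y),\qquad q_1,\dots,q_k\in\CQ,
\]
with ties broken in a fixed order. Write $\acc^{q'}$ for accuracy measured by $q'$.

Fix a labeling $D$ of $P$ and a distribution $w$ on $\CQ$. Draw $q_1,\dots,q_k$ independently from $w$. Let $\hat q$ be their average, let $\bar q=\E\hat q$, and let $\pi\in\Pi$ be the resulting model. For each $x$ we have $\E\hat q(x,\pi(x))\ge\max_y\bar q(x,y)$. Hoeffding's maximal inequality then gives
\[
\max_y\bar q(x,y)-\E\bar q(x,\pi(x))\le\E\max_y(\hat q-\bar q)(x,y)\le\sqrt{\ln|\CY|/(2k)}\le\eps .
\]
Hence some $\pi\in\Pi$ satisfies $\E_{q'\sim w}[\acc_P^{q'}(\pi)-\acc^{q'}(D)]\ge-\eps$. By the minimax theorem, there is a mixture $g$ of models in $\Pi$ with $\acc_P^{q'}(g)\ge\acc^{q'}(D)-\eps$ for every $q'\in\CQ$. The learner outputs such a mixture, which it can find from $D$ and $\CQ$ alone.

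Take $n\ge(k\ln|\CQ|+\ln(1/\delta))/(2\eps^2)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every $\pi\in\Pi$ has $\acc_\nu(\pi)\ge\acc_P(\pi)-\eps$. This event does not depend on $D$. On it, $\acc_\nu(g)\ge\acc(D)-2\eps\ge u-3\eps$.

\paragraph{Part (b).}
Let the learner choose a model in $\CH$ that minimizes the weight of the data on which its final answer differs from the given one. If a labeling has error $\alpha$, the always-correct model has disagreement $\alpha$. By the triangle inequality, the learned model has error at most $2\alpha$ on the labeled prompts.

We use the following bound of Blumer et al.~\cite[Appendix A3]{behw}. For any distribution, with probability at least $1-\delta$ over a sample of size
\[
m(\eps,\delta)=O\big((d\log(2/\eps)+\log(1/\delta))/\eps\big),
\]
every model in $\CH$ with sample error at most $\eps/2$ has true error at most $\eps$. On this event, \emph{every} labeling of the sample with error at most $\eps/4$ yields a model with true error at most $\eps$.

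Draw $P$ with $n=m(\eps,\delta/2)$, and run $\curate(P,\eps/4)$ with labeler parameter $1/2$. This run makes at most $Q_0=O(L)$ labeler calls. We answer each of them with synthetic data. Given a prompt set $R$:
\begin{enumerate}
\item Draw a set $P'$ of $m(1/2,\delta/(2Q_0))$ independent prompts from $R/|R|$.
\item Run $\curate(P',1/8)$ with the actual labeler and verifier, obtaining a model $g_R\in\CH$.
\item Label $R$ with the responses of $g_R$.
\end{enumerate}
Conditionally on the past, this labeling has accuracy at least $1/2$, except with probability $\delta/(2Q_0)$. So, with probability at least $1-\delta/2$, all of these answers are valid for a $\frac12$-weak labeler. Theorem~\ref{thm:upper} then gives a labeling of $P$ with error at most $\eps/4$, consisting only of model-generated responses. By a union bound, the final model has test error at most $\eps$ with probability at least $1-\delta$.

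Each of the $O(L)$ inner runs makes $O(1/\beta)$ labeler calls, each on $O(d+\log(L/\delta))$ prompts, and $O(1/(\beta\gamma^3))$ verifier calls. The outer run adds $O(L^2/\gamma^3)$ verifier calls. These are the claimed bounds. \qed

\end{document}
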